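# Exact SDP Relaxations below Order $n/2$ for Random Binary Polynomial Optimization Problems of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary polynomial optimization problems (POPs) of degree $d$ in $n$ variables, Lasserre's hierarchy of semidefinite (SDP) relaxations is exact at order $\lceil (n+d-1)/2\rceil$, and this cannot be improved in general. We study instances with independent standard Gaussian coefficients, for fixed $d$ and $n\to\infty$. For every $d\ge2$, we prove that order $(1/2-c\log d/\sqrt d)\,n$ is exact with high probability, where $c>0$ is an absolute constant. For all sufficiently large $d$, this is tight up to the value of $c$, even among general SDP relaxations. Namely, every relaxation of size at most $2^n\exp(-64n\log^2d/d)$ whose feasible region does not depend on the coefficients misses the optimal value by a factor of at least two, with high probability. We also show that every binary POP of fixed degree becomes exact at order $(1/2-\Omega(1))n$, with high probability, after a Gaussian linear perturbation of fixed relative size.

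**Keywords.** Binary polynomial optimization problems, Lasserre's hierarchy, exact SDP relaxations, random instances, smoothed analysis, extension complexity.

**AMS Classification.** 90C22, 90C26, 68Q17.

## 1 Introduction

The subject of this paper is the binary polynomial optimization problem (POP)

$$\text{minimize } f(x)\quad\text{subject to } x\in\{-1,1\}^n, \tag{1}$$

where $f$ has degree at most $d$. Maximum cut, maximum satisfiability and the ground state problem for spin glasses all take this form. We write $\omega^*(f)$ for the first order at which Lasserre's hierarchy of semidefinite (SDP) relaxations returns the optimal value of (1).

The worst case is well understood. Lasserre [13] proved $\omega^*(f)\le n$. For quadratic forms, Laurent [14] showed that order $\lceil n/2\rceil$ can be necessary, and Fawzi, Saunderson and Parrilo [9] showed that it suffices. Sakaue, Takeda, Kim and Ito [19] proved $\omega^*(f)\le\lceil (n+d-1)/2\rceil$ for every degree. Kurpisz, Leppänen and Mastrolilli [12] showed that this bound is attained for odd $n$ and even $d$.

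Sakaue et al. also solved random instances with $n=8$, and every one of them was exact below their bound. Up to scaling and a constant term, their model is

$$f(x)=\frac1{\sqrt D}\sum_{1\le |S|\le d}c_S\prod_{i\in S}x_i, \tag{2}$$

where $D$ is the number of terms and the $c_S$ are independent standard Gaussians. It is natural to ask how far below the worst case a typical instance lies.

Earlier work does not answer this question. Slot and Laurent [20] bounded the error at order $tn$ for $t<1/2$, but their bound is positive. For random tensors [5] and random XOR instances [21], the known results concern approximate bounds, and they locate the order at best up to a factor depending on $d$. For arbitrary SDP relaxations of constraint satisfaction problems, the size bound of [15] was raised to $\exp(\Omega(n/\log^2 n))$ by Kothari and Lin [11], and to $\exp(\Omega(n))$ by Pelleriti and Pokutta [17]. Neither result gives an exponent close to that of $2^n$. As far as we know, exactness for (2) had not been proved at any order $tn$ with $t<1/2$, for any $d\ge2$.

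We prove that, for every sufficiently large fixed $d$, with probability tending to one as $n\to\infty$,

$$\omega^*(f)=\Big(\frac12-\Theta\Big(\frac{\log d}{\sqrt d}\Big)\Big)n, \tag{3}$$

with absolute implied constants. The upper bound on $\omega^*(f)$ holds for every fixed $d\ge2$ (Theorem 4.1). The lower bound comes from a size bound for all SDP relaxations whose feasible region is independent of the coefficients (Theorem 5.3). Hence, for large fixed $d$, the smallest such relaxation that is exact on typical instances has size $2^{(1-\Theta(\log^2d/d))n}$, and a truncated moment matrix achieves a size of this form.

We also obtain a deterministic result. An instance of fixed degree is exact at order $(1/2-\Omega(1))n$ if its minimizer is unique, its relative gap is not exponentially small, and its near-optimal points form an exponentially small fraction of the cube (Theorem 3.3). In particular, a small random linear perturbation destroys the worst-case behavior (Corollary 3.4).

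The main idea of the upper bound is to *repair* a certificate. The kernel method of [20] writes $f-f_{\min}$ as a combination of squares, with some negative weights. We show that negative weights on an *arbitrary* set of exponentially small density can be removed exactly, while the order stays below $n/2$. Applying this to a power $f^k$ with $k$ of order $(n/d)\log d$ produces the logarithm in (3).

For the lower bound, we test a certificate against a truncated planted distribution, as in pseudo-calibration [1]. As in [11, 17], we apply noise to a positive semidefinite factor and then factorize it again. A Schatten-norm estimate for the new factorization lets the argument reach sizes close to $2^n$.

### 1.1 Notation and symbols

- $\mathbb B:=\{-1,1\}^n$, $x^S:=\prod_{i\in S}x_i$, and $\mathcal S^r:=\{S\subseteq[n]:|S|\le r\}$. The symmetric difference is $S\triangle T$ and the Hamming distance is $\operatorname{dist}(x,y)$. The *density* of $U\subseteq\mathbb B$ is $|U|/2^n$.
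- Functions on $\mathbb B$ are identified with multilinear polynomials. We write $\|h\|:=\max_x|h(x)|$ and $h_\pm:=\max(\pm h,0)$.
- $\Sigma_\omega$ is the cone of sums of squares of functions of degree at most $\omega$.
- For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm and $\|\cdot\|_{\rm op}$ is the operator norm.
- Logarithms are natural, and $H(u):=-u\log u-(1-u)\log(1-u)$. We use the standard bounds
$$\frac{e^{nH(t/n)}}{n+1}\le\binom nt\le e^{nH(t/n)},\qquad H\Big(\frac{1-z}2\Big)\ge\log2-z^2,\qquad |\mathcal S^{(1/2-\delta)n}|\le2^ne^{-2\delta^2n}. \tag{4}$$
- The parameters $d,\delta,\sigma,\eta,\theta$ are fixed, and inequalities are asserted for all sufficiently large $n$. "With high probability" (w.h.p.) means with probability tending to one. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

### 1.2 An illustrative example

For odd $n$, consider

$$\text{minimize }\ \frac1{n^2}\Big(\sum_{i=1}^nx_i\Big)^2\quad\text{subject to }x\in\mathbb B. \tag{5}$$

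This problem requires order $\lceil n/2\rceil$ by [14]. Its values lie in $[0,1]$, and almost every point is within $o(1)$ of the optimum. Section 3.4 shows that adding a small random linear term makes near-optimal points rare and lowers the order by $\Omega(n)$.

### 1.3 Organization

Section 2 collects definitions and tools. Section 3 develops the repair of certificates and derives the deterministic result. Section 4 proves the upper bound in (3), and Section 5 proves the lower bound. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 SDP relaxations

An *SDP relaxation of size $N$* is a set $\mathcal K$ that contains all vectors $(x^S)_{1\le|S|\le d}$, $x\in\mathbb B$, and is an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices. The set $\mathcal K$ does not depend on $f$. Its value $f_{\mathcal K}$ is the infimum over $\mathcal K$ of the linearization of $f$.

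Lasserre's relaxation of order $\omega$ has size $|\mathcal S^\omega|$. By SDP duality, it is exact if and only if $f-f_{\min}\in\Sigma_\omega$. For general $\mathcal K$, the factorization theorem [10, 15] gives matrices $R(x)\succeq0$ of order $N+1$ such that, for all $f$ and $\lambda$,

$$f_{\mathcal K}\ge-\lambda\quad\Longrightarrow\quad \lambda+f(x)=\operatorname{tr}(QR(x))\ \text{ on }\mathbb B\text{ for some }Q\succeq0. \tag{6}$$

### 2.2 The squared kernel

Following the kernel method of [20], we define

$$u_y(x):=\frac{1}{\sqrt{2^n|\mathcal S^r|}}\sum_{S\in\mathcal S^r}x^Sy^S,\qquad Kg(x):=\sum_{y\in\mathbb B}u_y(x)^2g(y).$$

The matrix of $K$ is symmetric and stochastic, with diagonal entries $|\mathcal S^r|/2^n$. If $g\ge0$, then $Kg\in\Sigma_r$. The matrix $(u_y(x))_{x,y}$ is $(2^n/|\mathcal S^r|)^{1/2}$ times an orthogonal projection. Expanding the square gives $Kx^S=\lambda_{|S|}x^S$, where

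$$\lambda_{|S|}=\frac{|\{T\in\mathcal S^r:T\triangle S\in\mathcal S^r\}|}{|\mathcal S^r|}.$$

Let $0<\delta\le1/10$ and $r=\lfloor(1/2-\delta)n\rfloor$. Then

$$|\mathcal S^r|\ge2^ne^{-9\delta^2n},\qquad \lambda_l\ge e^{-9\delta^2n}\ \ (l\le n/2),\qquad \lambda_l\ge1-4\delta l. \tag{7}$$

For the first two bounds, let $|S|=l$, and count the sets $T$ with $|T\cap S|=\lfloor l/2\rfloor$ and $|T\setminus S|=r-\lceil l/2\rceil$. Both $T$ and $T\triangle S$ belong to $\mathcal S^r$. By (4), there are at least $2^ne^{-8\delta^2n}n^{-O(1)}$ such sets. For the third bound, note that $1-\lambda_l\le l\binom nr/|\mathcal S^r|$, and that $\binom nr/|\mathcal S^r|\to4\delta/(1+2\delta)$.

In particular, $K^{-1}$ is defined on functions of degree at most $n/2$.

### 2.3 Absorbing a small error

We show that a bounded function of degree at most $2r$, where $0<2r<n$, becomes a sum of squares after adding a controlled constant.

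First suppose that $h$ depends on only $2r$ variables. Let $K_0$ be the kernel of Section 2.2 on these variables, with degree parameter $r+\lceil\sqrt n\rceil$. This is the kernel behind van Dam's algorithm [8]. By Hoeffding's inequality, its diagonal entries are at least $3/4$. Thus $K_0-I$ has norm at most $1/2$ with respect to $\|\cdot\|$, and $\|K_0^{-1}h\|\le2\|h\|$. Therefore

$$2\|h\|+h=K_0\big(2\|h\|+K_0^{-1}h\big)\in\Sigma_{r+\lceil\sqrt n\rceil}.$$

Now let $h$ be any function of degree at most $2r$. For $|I|=n-2r$, let $h_I$ collect the terms of $h$ whose first $n-2r$ absent variables are those in $I$. Then $h=\sum_Ih_I$, and each $h_I$ depends on $2r$ variables.

Let $E_j$ denote averaging over $x_j$. We obtain $h_I$ from $h$ by applying $E_j$ for $j\in I$, and $1-E_j$ for the other $j<\max I$. None of these operators increases $\|\cdot\|$, so $\|h_I\|\le\|h\|$. Summing over $I$ gives the following.

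**Proposition 2.1.** *If $0<2r<n$ and $\deg h\le2r$, then $2\binom n{2r}\|h\|+h\in\Sigma_{r+\lceil\sqrt n\rceil}$.*

### 2.4 Known estimates

**(E1)** [7] There is an absolute constant $C_1$ such that, for $2^{-n}\le\alpha\le1/3$, some univariate polynomial $w$ of degree at most $C_1\sqrt{n\log(1/\alpha)}$ satisfies $w(0)=1$ and $|w(t)|\le\alpha$ for $t=1,\dots,n$.

**(E2)** If a univariate polynomial of degree $m$ is bounded by $1$ in absolute value on $[-1,1]$, then the absolute values of its coefficients sum to at most $(m+1)3^m$. This follows from Bernstein's growth inequality and Cauchy's estimate.

**(E3)** [6] A $1$-Lipschitz function of independent standard Gaussians exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. If $m$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $v$, their expected maximum is $\Omega(v\sqrt{\log m})$.

**(E4)** [16] If $Z$ is a polynomial of degree at most $j$ in Gaussian variables and $p\ge2$, hypercontractivity gives
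$$\Pr\big[|Z|>u\,p^{j/2}(\mathbb EZ^2)^{1/2}\big]\le u^{-p}.$$

**(E5)** (Cf. [2].) The *gap* of $f$ is the difference between its two smallest values, counted with multiplicity. Let $f=f_0+\beta\sum_ig_ix_i$, where the $g_i$ are independent standard Gaussians, independent of $f_0$. Then the gap is at most $u$ with probability at most $nu/\beta$. Indeed, such a gap forces the minima over $x_i=1$ and over $x_i=-1$ to differ by at most $u$ for some $i$. Their difference is $2\beta g_i$ plus a quantity independent of $g_i$.

## 3 Truncation of the moment matrix below order $n/2$

Throughout this section, we fix $0<\sigma\le1/2$.

### 3.1 Constructing an approximate indicator

A polynomial of degree $(1/2-\delta)n$ cannot approximate the indicator of a point in $\ell^2(\mathbb B)$. We construct one whose error is concentrated at distance nearly $n/2$ from the point. There the error is spread so thinly that no set of small density carries much of it. The zeros are placed by discretizing a logarithmic potential, a standard method [18].

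Let $z_0:=\sqrt\sigma/2$ and $J:=[-1,-z_0]\cup[z_0,1]$. Consider the probability densities

$$\nu_0(z):=\frac1{\pi\sqrt{1-z^2}}\ \text{ on }[-1,1],\qquad \nu_1(z):=\frac{|z|\,\nu_0(z)}{\sqrt{z^2-z_0^2}}\ \text{ on }J,$$

with potentials $L_i(z):=\int\log|z-u|\,\nu_i(u)\,du$. The arcsine potential $L_0$ is constant on $[-1,1]$. The map $u\mapsto u^2$ sends $\nu_1$ to the arcsine law on $[z_0^2,1]$, so $L_1(z)$ is half the potential of that law at $z^2$. Hence $L_1$ is constant on $J$, and for $|z|<z_0$,

$$L_1(z)-L_1(1)\le L_1(0)-L_1(1)=\frac12\log\frac{1+z_0}{1-z_0}\le2z_0 .$$

On $[-1,1]$, define

$$\nu:=\frac14+\frac{z_0}4\Big(\nu_1-\frac{\nu_0}{\sqrt{1-z_0^2}}\Big).$$

The bracket is nonnegative on $J$ and at least $-1$ outside $J$, so $\nu>0$. The total mass of $\nu$ is at most $1/2-z_0^3/8=1/2-\sigma^{3/2}/64$. Integrating the constant part directly, we find that the potential $L$ of $\nu$ satisfies

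$$L(z)-L(1)\le-\frac12H\Big(\frac{1-z}2\Big)+\frac\sigma8\,\mathbf 1[|z|<z_0]. \tag{8}$$

Split $[-1,1]$ into consecutive intervals $I_1,\dots,I_m$ of $\nu$-mass $1/n$, except that $I_1$ may have smaller mass. Let $a_j$ be the left endpoint of $I_j$, and put $P(z):=\prod_j(z-a_j)$. Comparing term by term gives $\log P(1)\ge nL(1)$.

For an upper bound on $|P|$, let $z\in I_l$. If $j>l$, then $|z-a_j|\le|z-u|$ for $u\in I_j$. If $3\le j\le l$, the same holds for $u\in I_{j-1}$. Therefore

$$\log|P(z)|\le nL(z)+2\log2-n\int_{I_1\cup I_l}\log|z-u|\,\nu(u)\,du\le nL(z)+O(\log n).$$

For the last step, split the integral at $|z-u|=n^{-6}$, and use $\nu\in L^{3/2}$ with Hölder's inequality on the inner part.

Put $w_1(t):=P(1-2t/n)/P(1)$. By (4) and (8),

$$w_1(t)^2\le n^{O(1)}\cdot\begin{cases}\binom nt^{-1}&\text{if }|1-2t/n|\ge z_0,\\[2pt] 2^{-n}e^{\sigma n/2}&\text{otherwise.}\end{cases}$$

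Hence $\sum_{y\in U}w_1(\operatorname{dist}(x,y))^2\le n^{O(1)}$ for every $x$ and every $U$ of density at most $e^{-\sigma n/2}$.

Finally, multiply $w_1$ by the polynomial of (E1) with degree at most $\sigma^{3/2}n/128$ and $\alpha=e^{-\Omega(\sigma^3n)}$. This proves the following.

**Proposition 3.1.** *There is an absolute constant $0<c_0<1$ with the following property. For large $n$, some polynomial $w$ of degree at most $(1/2-c_0\sigma^{3/2})n$ satisfies $w(0)=1$ and*
$$\sum_{y\in U\setminus\{x\}}w(\operatorname{dist}(x,y))^2\le e^{-c_0\sigma^3n}$$
*for every $x\in\mathbb B$ and every $U\subseteq\mathbb B$ of density at most $e^{-\sigma n/2}$.*

### 3.2 Repairing a certificate

Choose parameters satisfying

$$\varepsilon:=c_0\sigma^3/40,\qquad 0<\delta\le1/10,\qquad H(2\delta)\le\varepsilon/2,\qquad r:=\lfloor(1/2-\delta)n\rfloor. \tag{9}$$

Then $\delta\le\varepsilon$ and $\deg w\le r$. Moreover, $2^n/|\mathcal S^r|$ and $2\binom n{2r}$ are both at most $e^{\varepsilon n}$.

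Let $F$ have degree at most $2r$, with $\|F\|\le e^{\varepsilon n}$ and $F(x^*)=0$. Suppose that a function $g$ satisfies the following conditions.

- **(a)** $\|g\|\le e^{\varepsilon n}$, and $g\ge e^{-\varepsilon n}$ outside a set $V$ of density at most $e^{-\sigma n}$.
- **(b)** $Kg(x)\ge e^{-\varepsilon n}$ for $x\ne x^*$, and $Kg(x^*)\ge-e^{-20\varepsilon n}$.
- **(c)** $\|F-Kg-s_0\|\le e^{-20\varepsilon n}$ for some $s_0\in\Sigma_r$.

We build an exact certificate for $F$ in three steps.

*Step 1: reserving a margin.* Let $z_i:=(1-x_i^*x_i)/2$, $t:=\sum_iz_i$ and $\tau:=e^{-2\varepsilon n}$. Put
$$g':=g-\tau K^{-1}t,\qquad \Psi:=Kg'=Kg-\tau t.$$
Since $\|K^{-1}t\|\le2n$, we have $\|g'\|\le2e^{\varepsilon n}$, and $g'\ge0$ outside $V$. By (b), $\Psi\ge-e^{-20\varepsilon n}$ everywhere.

*Step 2: replacing the squares on a sparse set.* Let $U:=\{x:K\mathbf 1_V(x)>e^{-\sigma n/2}\}$. Since $K$ preserves averages, $U$ has density at most $e^{-\sigma n/2}$. Define the vector-valued polynomial

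$$p(x):=\big(\sqrt{g'_+(y)}\,u_y(x)\big)_{y\in\mathbb B}.$$

Then $|p|^2=Kg'_+\le2e^{\varepsilon n}$. Outside $U$,

$$0\le|p|^2-\Psi=Kg'_-\le2e^{\varepsilon n-\sigma n/2}\le e^{-20\varepsilon n}.$$

Write $w_y(x):=w(\operatorname{dist}(x,y))$, and set $\tilde p:=p-\sum_{y\in U}p(y)w_y$. This polynomial still has degree at most $r$. By Proposition 3.1 and the operator norm of $(u_y(x))$,

$$|\tilde p(x)-\mathbf 1_{U^c}(x)p(x)|^2=\Big|\sum_{y\in U\setminus\{x\}}p(y)w_y(x)\Big|^2\le\|g'\|\,\frac{2^n}{|\mathcal S^r|}\,e^{-40\varepsilon n}\le2e^{-38\varepsilon n}.$$

Thus $|\tilde p|^2$ is uniformly within $O(e^{-18.5\varepsilon n})$ of $\mathbf 1_{U^c}\Psi$. Likewise, $\sum_{y\in U}\Psi_+(y)w_y^2$ is uniformly within $O(e^{-20\varepsilon n})$ of $\mathbf 1_U\Psi$. Adding $s_0$ to these two sums of squares gives $s_1\in\Sigma_r$ with

$$\|F-\tau t-s_1\|\le e^{-18\varepsilon n}.$$

*Step 3: removing the error.* Write $s_1=|q|^2$, where $q$ is a vector of polynomials of degree at most $r$. Then $|q(x^*)|\le e^{-9\varepsilon n}$, and $|q|\le2e^{\varepsilon n/2}$ everywhere. Hence

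$$h:=F-\tau t-|q-q(x^*)|^2$$

has degree at most $2r$, vanishes at $x^*$, and satisfies $\|h\|\le e^{-8\varepsilon n}$. Telescoping over the coordinates gives $h=\sum_iz_ih_i$, where

$$h_i(x):=h(x^*_{<i},-x_i^*,x_{>i})-h(x^*_{\le i},x_{>i}).$$

Since $2\binom n{2r}\|h_i\|\le2e^{-7\varepsilon n}\le\tau$, Proposition 2.1 shows that $\tau+h_i\in\Sigma_{r+\lceil\sqrt n\rceil}$. Using $z_i^2=z_i$, we arrive at the exact identity

$$F=|q-q(x^*)|^2+\sum_iz_i^2(\tau+h_i).$$

**Proposition 3.2.** *Assume (9), and let $n$ be large. If $\deg F\le2r$, $\|F\|\le e^{\varepsilon n}$, $F(x^*)=0$, and some $g$ satisfies (a)–(c), then $F\in\Sigma_{r+\lceil\sqrt n\rceil+1}$.*

### 3.3 Binary POPs with few near-optimal points

Let $F$ have degree at most $d$, minimum $0$ and maximum $1$. Suppose that $\{F\le\eta\}$ has density at most $e^{-\sigma n}$.

For each $x\in\mathbb B$, the polynomial $\rho\mapsto F(\rho x)$ is bounded by $1$ on $[-1,1]$, because $F$ is multilinear. By (E2), every homogeneous part of $F$ has norm $O_d(1)$. The last bound in (7) then gives $\|K^{-1}F-F\|=O_d(\delta)$ for small $\delta$.

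Choose $\delta$ so small that this norm is at most $\eta/2$ and (9) holds. Then $g:=K^{-1}F$ satisfies (a), and it satisfies (c) with $s_0=0$. Condition (b) holds if the gap of $F$ is at least $e^{-\delta n}$. Proposition 3.2 therefore yields the following result.

**Theorem 3.3.** *For every $d$, $0<\eta<1$ and $0<\sigma\le1/2$, there is $\delta>0$ such that the following holds for all large $n$. Let $f$ have degree at most $d$ and range $\Delta:=f_{\max}-f_{\min}>0$. Suppose that its gap is at least $e^{-\delta n}\Delta$, and that $\{x:f(x)\le f_{\min}+\eta\Delta\}$ has density at most $e^{-\sigma n}$. Then $\omega^*(f)\le(1/2-\delta/2)n$.*

### 3.4 Perturbing example (5)

Let $f_0$ be the objective of (5), or any other polynomial of degree at most $d$ with values in $[0,1]$. For $0<\theta\le1$, consider $f=f_0+\theta\ell$, where $\ell(x):=n^{-1}\sum_ig_ix_i$ and the $g_i$ are independent standard Gaussians.

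Let $m$ be the least number such that $A:=\{f_0\le m\}$ has density at least $e^{-n/10}$. A greedy choice finds $e^{n/4}$ points of $A$ at mutual distance at least $n/10$. By (E3), w.h.p. $\min_A\ell\le-2v$ for an absolute constant $v>0$, and so $f_{\min}\le m-2\theta v$.

It follows that every $x$ with $f(x)<f_{\min}+\theta v$ satisfies $f_0(x)<m$ or $\ell(x)<-v$. W.h.p. $\sum_ig_i^2\le2n$, and then Hoeffding's inequality shows that such points have density at most $e^{-n/10}+e^{-v^2n/4}$. W.h.p. the range of $f$ is also at most $3$, and by (E5) its gap is at least $n^{-3}$. Thus Theorem 3.3 applies.

**Corollary 3.4.** *For every $d\ge1$ and $0<\theta\le1$, there is $\delta>0$ such that, for every $f_0:\mathbb B\to[0,1]$ of degree at most $d$, w.h.p.*
$$\omega^*\Big(f_0+\frac\theta n\sum_ig_ix_i\Big)\le\Big(\frac12-\delta\Big)n.$$

## 4 Further truncating for random binary POPs

In this section, $f$ is the random polynomial (2) with $d\ge2$, and $M:=-f_{\min}$.

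### 4.1 Every fixed degree

Each $f(x)$ is a standard Gaussian, and
$$\mathbb Ef(x)f(y)=(1-2\operatorname{dist}(x,y)/n)^d+O_d(1/n).$$
A random choice gives $e^{n/20}$ points whose mutual distances lie in $[n/4,3n/4]$. Hence $\mathbb EM=\Omega(\sqrt n)$ by (E3). Also $\mathbb EM\le\sqrt{2n\log2}$. The variables $M$ and $f_{\max}$ are $1$-Lipschitz and have the same law. By (E3) and (E5), there is an absolute $c_1>0$ such that w.h.p.

$$c_1\sqrt n\le M\le1.2\sqrt n,\qquad f_{\max}\le\tfrac32M,\qquad \text{the gap of $f$ is at least }n^{-d-1}. \tag{10}$$

The expected density of $\{f\le-c_1\sqrt n/2\}$ is at most $e^{-c_1^2n/8}$. So w.h.p. its density is at most $e^{-c_1^2n/16}$. Theorem 3.3 with $\eta=1/5$ gives $\delta_d>0$ such that

$$\omega^*(f)\le(1/2-\delta_d)n\quad\text{w.h.p.} \tag{11}$$

### 4.2 High powers of the objective

We now assume that $d$ exceeds a sufficiently large absolute constant, and set

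$$\sigma:=d^{-1/8},\qquad \delta:=\frac{\log d}{200\sqrt d},\qquad k:=\Big\lceil\frac{n\log d}{64d}\Big\rceil .$$

Then $\varepsilon=\Theta(d^{-3/8})$, and (9) holds. Let $\Pi$ delete all terms of degree greater than $r$. For $j\le4k$, define

$$A_j:=f^j-\Pi f^j,\qquad X_j:=K^{-1}\Pi f^j.$$

We show that $A_j$ is negligible everywhere and that $X_j$ is small outside a sparse set.

Let $W_i$ be the symmetric difference of $i$ independent uniform members of $\mathcal S^d\setminus\{\emptyset\}$. Then $(\mathbb Ef(x)f(y))^i=\mathbb E\,x^{W_i}y^{W_i}$. Wick's formula gives

$$\mathbb Ef(x)^jf(y)^j=\sum_{i\le j}b_{ji}\,\mathbb E\,x^{W_i}y^{W_i},\qquad b_{ji}\ge0,\qquad \sum_ib_{ji}=\mathbb Ef(x)^{2j}\le(2j)^j.$$

Apply $1-\Pi$, or $K^{-1}\Pi$, in both $x$ and $y$, and then set $y=x$. Using (7), we obtain

$$\mathbb EA_j(x)^2\le(2j)^j\max_{i\le j}\Pr[|W_i|>r],\qquad \mathbb EX_j(x)^2\le(2j)^je^{18\delta^2n}. \tag{12}$$

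To bound the probability, condition on the sizes of the $i$ sets. These sizes sum to some $m\le4kd\le n\log d/15$. Generate the sets from $m$ independent uniform indices, conditioned on there being no repetition within a set. The conditioning event has probability at least $(1-d^2/n)^n=\Omega_d(1)$.

Without this conditioning, the number of elements chosen an odd number of times has mean

$$\frac n2\big(1-(1-2/n)^m\big)\le\frac n2(1-d^{-1/7})\le r-\frac{d^{-1/7}n}4 .$$

Changing one index changes this number by at most $2$. McDiarmid's inequality therefore yields

$$\Pr[|W_i|>r]\le O_d(1)\exp\Big(-\frac{15\,d^{-2/7}n}{32\log d}\Big)\le\exp(-2d^{-1/3}n). \tag{13}$$

We apply (E4) twice. First take $p=d$ and $u=e^{n/d}$. The failure probability $e^{-n}$ permits a union bound over $x$ and $j$. Under (10), each of $u$, $e^{9\delta^2n}$ and $(2jd/M^2)^{j/2}$ is at most $\exp(O(n\log^2d/d))$. Hence (12) and (13) give, w.h.p.,

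$$\|A_j\|\le e^{-30\varepsilon n}M^j,\qquad \|X_j\|\le\tfrac12e^{\varepsilon n}M^j\qquad(j\le4k). \tag{14}$$

Next take $p=d^{7/8}$ and $u=\exp(n\log^2d/(2000d))$. For $2k\le j\le4k$, we have $2jp/(c_1^2n)\le d^{-1/16}$. Therefore

$$\frac{u\,p^{j/2}(\mathbb EX_j(x)^2)^{1/2}}{(c_1\sqrt n)^j}\le u\,e^{9\delta^2n}d^{-k/16}\le\exp\Big[\Big(\frac1{2000}+\frac9{40000}-\frac1{1024}\Big)\frac{n\log^2d}d\Big]\le\frac12 .$$

The failure probability is $u^{-p}=\exp(-\sigma n\log^2d/2000)\le e^{-2\sigma n}$. By Markov's inequality, w.h.p. there is a set $V$ of density at most $e^{-\sigma n}$ such that

$$|X_j(x)|\le\tfrac12M^j\qquad(x\notin V,\ 2k\le j\le4k). \tag{15}$$

### 4.3 Assembling the certificate

Assume (10), (14) and (15), and let $x^*$ be the minimizer. Put

$$\zeta:=-f/M\in[-3/2,1],\qquad \xi:=(\zeta+\zeta^2)/2,\qquad F:=3k(1-\zeta).$$

Thus $F$ is a positive multiple of $f-f_{\min}$, and $\|F\|\le8k$. We verify (a)–(c) for

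$$g:=1-K^{-1}\Pi\xi^{2k}.$$

The polynomial $\xi^{2k}$ is a convex combination of $\zeta^{2k},\dots,\zeta^{4k}$. By (14) and (15), $\|g\|\le e^{\varepsilon n}$, and $g\ge1/2$ outside $V$. This gives (a).

For the same reason,

$$\|Kg-(1-\xi^{2k})\|\le e^{-30\varepsilon n}. \tag{16}$$

We have $\xi(x^*)=1$. At every other point, $|\xi|\le\max(3/8,\zeta)\le1-n^{-d-2}$. Hence (16) gives (b).

For (c), regard $F-(1-\xi^{2k})$ as a polynomial in a real variable $\zeta$. It is nonnegative on $\mathbb R$, because

$$\xi^{2k}\ge1+2k(\xi-1)\ge1+3k(\zeta-1).$$

It therefore equals $q_1(\zeta)^2+q_2(\zeta)^2$, with $\deg q_i\le2k$ and $q_i^2\le8k$ on $[-3/2,1]$. By (E2), the absolute values of the coefficients of $q_i$ sum to at most $e^{\varepsilon n}$. By (14),
$$\|q_i(\zeta)-\Pi q_i(\zeta)\|\le e^{-29\varepsilon n}.$$
Together with (16), this gives (c) for $s_0:=(\Pi q_1(\zeta))^2+(\Pi q_2(\zeta))^2$.

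Proposition 3.2 now shows that $\omega^*(f)\le(1/2-\delta/2)n$. The finitely many smaller degrees are covered by (11), after decreasing the constant. We have proved the following.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every fixed $d\ge2$, the random polynomial (2) satisfies w.h.p.*
$$\omega^*(f)\le\Big(\frac12-c\,\frac{\log d}{\sqrt d}\Big)n.$$
*The corresponding truncated moment matrix has size at most $2^n\exp(-2c^2n\log^2d/d)$.*

## 5 A matching bound for all SDP relaxations

We first prove a factorization estimate for one binary variable and extend it to many variables by induction, as in proofs of matrix hypercontractivity [3]. We then apply it to the certificates (6), regarded as functions of the coefficients of $f$.

### 5.1 A matrix inequality for one variable

Let

$$1<p\le3/2,\qquad 0<\mu\le1/2,\qquad 0<s\mu^2\le(p-1)/576. \tag{17}$$

For real symmetric matrices with $A\pm B\succeq0$, define $X_0$ and $X_1$ by $X_0\pm X_1=(A\pm\mu B)^{1/2}$. We compare $\operatorname{tr}(X_0^2+sX_1^2)^p$ with $\operatorname{tr}(A\pm B)^p$. By continuity, we may assume $A\pm B\succ0$.

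We use two standard facts [4]. The map $Z\mapsto Z^\alpha$ is operator monotone for $0\le\alpha\le1$. Also, in an eigenbasis of $Z\succ0$ with eigenvalues $z_i$,

$$\frac{d^2}{d\tau^2}\operatorname{tr}(Z+\tau Y)^\alpha\Big|_{\tau=0}=\alpha\sum_{i,j}Y_{ij}^2\,\frac{z_i^{\alpha-1}-z_j^{\alpha-1}}{z_i-z_j}, \tag{18}$$

where the quotient is read as a derivative if $z_i=z_j$.

Put $Y:=X_1/\mu$, $t:=s\mu^2$ and $\mathcal E:=\operatorname{tr}(A^{p-1}Y^2)$. Since $X_0^2+X_1^2=A$, we have $X_0\preceq A^{1/2}$. Taking square roots in $(1-\mu)^2(A\pm\mu B)\preceq(1+\mu)^2(A\mp\mu B)$ gives $\pm Y\preceq X_0$.

For $|\tau|\le\sqrt t$, the matrix $Z=X_0+\tau Y$ thus satisfies $0\prec Z\preceq2A^{1/2}$. With $\alpha=2p$, expression (18) is at most $12\operatorname{tr}(Z^{2p-2}Y^2)\le24\mathcal E$. The matrix $X_0^2+tY^2$ is the average of $(X_0\pm\sqrt tY)^2$. Convexity and Taylor's formula therefore give

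$$\operatorname{tr}(X_0^2+sX_1^2)^p\le\frac12\sum_\pm\operatorname{tr}(X_0\pm\sqrt tY)^{2p}\le\operatorname{tr}A^p+12t\,\mathcal E. \tag{19}$$

For the other side, let $A_\tau:=A+\tau B$, $\psi(\tau):=\operatorname{tr}A_\tau^p$ and $Y_\tau:=\frac d{d\tau}A_\tau^{1/2}$. In an eigenbasis of $A_\tau$ with eigenvalues $a_i$, we have $B_{ij}=(\sqrt{a_i}+\sqrt{a_j})(Y_\tau)_{ij}$. For $|\tau|\le1/2$, formula (18) and $A_\tau\succeq A/2$ give

$$\psi''(\tau)\ge(p-1)\sum_{i,j}B_{ij}^2\max(a_i,a_j)^{p-2}\ge(p-1)\operatorname{tr}(A_\tau^{p-1}Y_\tau^2)\ge\frac{p-1}2\operatorname{tr}(A^{p-1}Y_\tau^2).$$

The matrix $Y$ is the average of $Y_\tau$ over $[-\mu,\mu]$. By convexity, $\psi''(\tau_0)\ge(p-1)\mathcal E/2$ for some $|\tau_0|\le\mu$.

The integral representation of $z^{p-1}$ turns (18) into

$$\psi''(\tau)=c_p\int_0^\infty u^{p-1}\operatorname{tr}\big[((A_\tau+uI)^{-1}B)^2\big]\,du,\qquad c_p>0.$$

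The quantity $\operatorname{tr}(PBPB)$ is monotone in $P\succeq0$, and $A_\tau\preceq3A_{\tau_0}$ for $|\tau|\le1/2$. Hence $\psi''(\tau)\ge\psi''(\tau_0)/9$ on this interval, and

$$\frac{\psi(1)+\psi(-1)}2-\operatorname{tr}A^p=\frac12\int_{-1}^1(1-|\tau|)\psi''(\tau)\,d\tau\ge\frac{p-1}{48}\,\mathcal E.$$

Comparing with (19) proves the following.

**Proposition 5.1.** *Under (17),*
$$\operatorname{tr}(X_0^2+sX_1^2)^p\le\tfrac12\operatorname{tr}(A+B)^p+\tfrac12\operatorname{tr}(A-B)^p.$$

### 5.2 Factorizing after noise

Let $\mathcal D$ be a finite set, and let $Q(y)=\sum_{U\subseteq\mathcal D}\widehat Q(U)y^U$ be positive semidefinite for all $y\in\{-1,1\}^{\mathcal D}$. For a block matrix $G=(G_{S,T})_{S,T\subseteq\mathcal D}$, let $G^{(s)}$ have blocks $s^{(|S|+|T|)/2}G_{S,T}$. We construct $G\succeq0$ such that

$$\sum_{S\triangle T=U}G_{S,T}=\mu^{|U|}\widehat Q(U)\ \text{ for all }U,\qquad \|G^{(s)}\|_p^p\le\mathbb E_y\operatorname{tr}Q(y)^p. \tag{20}$$

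If $\mathcal D$ is empty, take $G=Q$. Otherwise, fix the last coordinate to $\pm1$, and let $G_\pm$ be given by induction. Define $A$ and $B$ by $A\pm B=G_\pm^{(s)}$, and define $G$ by

$$G^{(s)}:=\begin{pmatrix}X_0\\ \sqrt sX_1\end{pmatrix}\begin{pmatrix}X_0&\sqrt sX_1\end{pmatrix}.$$

Here the second block corresponds to the sets containing the last coordinate.

The identities $X_0^2+X_1^2=A$ and $X_0X_1+X_1X_0=\mu B$ give the first part of (20). The nonzero eigenvalues of $G^{(s)}$ are those of $X_0^2+sX_1^2$, so Proposition 5.1 gives the second part.

**Proposition 5.2.** *Under (17), every positive semidefinite valued function $Q$ admits a matrix $G\succeq0$ satisfying (20).*

### 5.3 A test that is negative on certificates

Let $d$ exceed a sufficiently large absolute constant, and put $\gamma:=64\log^2d/d$. Let $\mathcal K$ have size at most $2^ne^{-\gamma n}$. Our aim is to show that $f_{\mathcal K}\le-3\sqrt n$ w.h.p.

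Intersect $\mathcal K$ with the box $[-1,1]^D$. This adds $2D$ to the size and cannot decrease $f_{\mathcal K}$. It also makes $f_{\mathcal K}$ a $1$-Lipschitz function of the coefficients. By (E3), it suffices to prove $\mathbb Ef_{\mathcal K}<-4\sqrt n$. Suppose that this fails for arbitrarily large $n$. For those $n$, the event $\mathcal G:=\{f_{\mathcal K}\ge-8\sqrt n\}$ has probability at least $1-e^{-8n}$.

Take $R(x)$ from (6). After restricting to the range of $\mathbb E_xR(x)$ and applying a congruence, we may assume $\mathbb E_xR(x)=I$. The order of these matrices is some $N\le2^{n+1}e^{-\gamma n}$. The set $\Omega:=\{x:\operatorname{tr}R(x)\le2N\}$ has density at least $1/2$.

The functions $\operatorname{tr}(QR(\cdot))$ with $Q\succeq0$ form a convex cone. It is closed, since the mean of such a function equals $\operatorname{tr}Q$. By (6), this cone contains $(8\sqrt n+f)\mathbf 1_{\mathcal G}$ for every choice of coefficients. It therefore also contains conditional expectations of this function.

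Let $\mathcal D$ be the family of $d$-subsets of $[n]$, let $D_0:=|\mathcal D|$, and put $y_E:=-\operatorname{sign}c_E$ for $E\in\mathcal D$. Conditioning on $y$ gives $Q(y)\succeq0$ with $\operatorname{tr}Q(y)\le8\sqrt n$ and

$$\operatorname{tr}(Q(y)R(x))=8\sqrt n-\frac a{\sqrt{D_0}}\sum_{E\in\mathcal D}y_Ex^E-e_x(y). \tag{21}$$

Here $a:=\sqrt{2D_0/(\pi D)}\ge3/4$, and $e_x(y):=\mathbb E[(8\sqrt n+f(x))\mathbf 1_{\mathcal G^c}\mid y]$. By the Cauchy–Schwarz inequality, $\mathbb E_ye_x(y)^2=O(ne^{-4n})$.

Choose

$$\mu:=12\sqrt{\frac n{D_0}},\quad q:=\frac{16}\gamma,\quad p:=\frac q{q-1},\quad s:=\frac1{576q\mu^2},\quad b^2:=\frac{9D_0}s,\quad m:=\Big\lceil\frac nd\log\frac2\gamma\Big\rceil .$$

Then (17) holds. Also $\mu^2D_0\le b^2=O(dn)$ and $n/d\le m\le(n/d)\log d$. Consequently,

$$\sum_{j\le2m}\frac{b^{2j}}{j!}\le\Big(\frac{eb^2}{2m}\Big)^{2m}\le\exp\Big(\frac{6n\log^2d}d\Big)\le e^{\gamma n/10}. \tag{22}$$

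For $U\subseteq\mathcal D$, write $\chi_U(x):=\prod_{E\in U}x^E$. The test is

$$\Phi:=\sum_{|U|\le m}\mu^{|U|}\,\mathbb E_x\big[\mathbf 1_\Omega(x)\chi_U(x)\operatorname{tr}(\widehat Q(U)R(x))\big].$$

The first two terms of (21) contribute $(8-12a)\sqrt n$ times the density of $\Omega$. By Parseval's identity and (22), the last term contributes $O(\sqrt n\,e^{\gamma n/20-2n})$. Hence

$$\Phi\le-\sqrt n/2+o(1). \tag{23}$$

### 5.4 The test is almost nonnegative

Take $G$ from Proposition 5.2, so that $\|G^{(s)}\|_p\le8\sqrt n$. Let $\mathcal M\succeq0$ have blocks $\mathcal M_{S,T}:=\mathbb E_x[\mathbf 1_\Omega\chi_S\chi_TR]$. Then

$$\Phi=\sum_{|S\triangle T|\le m}\langle G_{S,T},\mathcal M_{S,T}\rangle,\qquad \Phi^+:=\sum_{|S|,|T|\le2m}\langle G_{S,T},\mathcal M_{S,T}\rangle\ge0 .$$

We show that $\Phi-\Phi^+=o(1)$.

Let $\mathcal M^{h,i,j}$ retain only those blocks of $\mathcal M$ with $|S\cap T|=h$, $|S\setminus T|=i$ and $|T\setminus S|=j$. The difference $\Phi-\Phi^+$ is a signed sum of terms $\langle G,\mathcal M^{h,i,j}\rangle$. In each term $i,j\le2m$, and

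$$\text{either}\quad \max(i,j)>m/2\quad\text{or}\quad h>m. \tag{24}$$

Let $Z_i$ be the matrix with blocks $2^{-n/2}\chi_S(x)R(x)^{1/2}$, indexed by $|S|=i$ and $x\in\Omega$. Its rank is at most $2^nN\le4^n$. For a block vector $v=(v_S)$,

$$|Z_i^\top v|^2=\mathbb E_x\,\mathbf 1_\Omega(x)\Big|R(x)^{1/2}\sum_S\chi_S(x)v_S\Big|^2 .$$

We bound this in two ways. The Cauchy–Schwarz inequality and $\mathbb E_xR=I$ give the bound $\binom{D_0}i|v|^2$. Alternatively, we may use $R(x)\preceq2NI$ on $\Omega$ and group the sets $S$ that have the same monomial $\chi_S$. Together, the two bounds give

$$\|Z_i\|_{\rm op}^2\le\frac{D_0^i}{i!}\,\pi_i,\qquad \pi_i:=\min\Big(1,\ 2N\max_W\Pr[E_1\triangle\cdots\triangle E_i=W]\Big),$$

where $E_1,\dots,E_i$ are independent and uniform in $\mathcal D$.

By Fourier inversion, this probability is at most $\mathbb E_x|\kappa(x)|^i$, where $\kappa(x):=\mathbb E_Ex^E$. Writing $\bar x:=n^{-1}\sum_lx_l$, we have $\kappa(x)=\bar x^d+O_d(1/n)$. Hence $|\kappa(x)|\le(1+O_d(1/n))e^{-d(1-|\bar x|)}$. For $i\le n$, it follows that

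$$\mathbb E_x|\kappa(x)|^i\le O_d(1)\,2^{-n}(1+e^{-2di/n})^n .$$

If $m/2<i\le2m$, then $e^{-2di/n}\le\gamma/2$, and therefore

$$\pi_i\le O_d(1)\,e^{-\gamma n/2}. \tag{25}$$

To estimate $\mathcal M^{h,i,j}$, color the members of $\mathcal D$ independently and uniformly with the colors $0,1,2$. Keep a block only if $S\cap T$, $S\setminus T$ and $T\setminus S$ have colors $0$, $1$ and $2$, respectively. Each block survives with probability $3^{-h-i-j}$.

For a fixed coloring, and after deleting zero rows and columns, the surviving matrix is the tensor product of an identity matrix of order at most $D_0^h$ with a submatrix of $Z_iZ_j^\top$. Averaging over the colorings gives

$$\|\mathcal M^{h,i,j}\|_q\le3^{h+i+j}(D_0^h4^n)^{1/q}\|Z_i\|_{\rm op}\|Z_j\|_{\rm op}.$$

On these blocks, $G=s^{-h-(i+j)/2}G^{(s)}$. Hölder's inequality now yields

$$|\langle G,\mathcal M^{h,i,j}\rangle|\le8\sqrt n\;4^{n/q}\,\vartheta^h\,\frac{b^{i+j}}{\sqrt{i!\,j!}}\sqrt{\pi_i\pi_j},\qquad \vartheta:=\frac{3D_0^{1/q}}s\le n^{-1/2}.$$

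We have $4^{n/q}\le e^{\gamma n/10}$. By (22) and the Cauchy–Schwarz inequality,
$$\sum_{i,j\le2m}\frac{b^{i+j}}{\sqrt{i!\,j!}}\le(2m+1)e^{\gamma n/10}.$$

By (25), the terms of the first kind in (24) total at most $n^{O(1)}e^{\gamma n/5-\gamma n/4}=o(1)$. Those of the second kind total at most $n^{O(1)}e^{\gamma n/5}n^{-m/2}=o(1)$. Thus $\Phi\ge-o(1)$, which contradicts (23).

Hence $f_{\mathcal K}\le-3\sqrt n$ w.h.p. Combining this with (10), and with (4) for the size of Lasserre's relaxation, gives the final result.

**Theorem 5.3.** *There is an absolute constant $d_0$ such that the following holds for every fixed $d\ge d_0$. For any sequence of SDP relaxations $\mathcal K$, as defined in Section 2.1, of size at most $2^n\exp(-64n\log^2d/d)$, the random polynomial (2) satisfies $f_{\mathcal K}\le2f_{\min}<0$ w.h.p. In particular, w.h.p.*
$$\omega^*(f)>\Big(\frac12-6\,\frac{\log d}{\sqrt d}\Big)n.$$

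Theorems 4.1 and 5.3 together prove (3).

## 6 Concluding remarks

The discrepancy between random and worst-case instances observed in [19] persists as $n$ grows, and it is linear in $n$ for every fixed $d\ge2$. For large fixed $d$, it equals $\Theta(n\log d/\sqrt d)$. No SDP relaxation with a coefficient-independent feasible region improves the resulting saving in the exponent by more than a constant factor.

The same quantity governs both bounds. Powers of $f$ remain essentially below degree $n/2$ up to an exponent of order $(n/d)\log d$. Each factor of $f$ separates the optimum from the bulk of the values by a power of $d$. The product is $\exp(\Theta(n\log^2d/d))$.

The results are asymptotic, and the constants are far too weak to predict experiments with small $n$. Theorem 5.3 says nothing about small degrees, including the quadratic case. We do not know whether $\omega^*(f)/n$ converges for fixed $d$, or what the sharp constant in (3) is. It also remains open whether Theorem 3.3 extends to instances with many minimizers.
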